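\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Pic}{Pic}

\begin{document}

\title{Varieties with Few Critical Points:\\ Envelopes and Complete Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V\subset\C^n$ be an irreducible variety of dimension $d$ and let $D\ge2$. A generic polynomial of degree $D$ has $(D-1)^d\,\Gamma$ critical points on the smooth part of $V$, where $\Gamma\ge1$ is a weighted sum of the polar degrees of $V$. We describe the varieties for which $\Gamma$ is small.
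Let $m$ be the least number of parameters of a family of hypersurfaces of degree at most $D$ having as an envelope a generic projection of $V$ to $\C^{d+1}$. With no smoothness assumption, we prove that $(D/(D-1))^m\le\Gamma\le((d+1)\deg V)^{m+1}$.
Suppose in addition that the projective closure of $V$ is smooth and that $\Gamma\le2^{\varepsilon d}$, for a small $\varepsilon>0$ depending only on $D$. We prove that this closure is then fibered over a base of dimension $O_D(\log\Gamma)$, with generic fiber a complete intersection of hypersurfaces of degree at most $D$. For fixed $D$, this yields a necessary and sufficient condition for $\Gamma$ to grow polynomially with $d$ along a sequence of varieties with smooth closures.
\end{abstract}

\section{Introduction}

\textbf{Problem statement.}
Throughout, $V\subset\C^n$ is an irreducible variety of dimension $d$, with $1\le d<n$, and $D\ge2$ is an integer. For $0\le j\le d$, let $\mu_j(V)$ be the degree of the generic polar variety of codimension $j$. This variety is the closure of the critical locus, on the smooth part $\reg(V)$, of a generic linear projection to $\C^{d-j+1}$. In particular $\mu_0(V)=\deg V$.

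Safey El Din and Spaenlehauer \cite{SS}, who write $\delta_{d-j+1}$ for $\mu_j$, bounded the number of critical points of a polynomial of degree $D$ on $V$ by
\[
\Delta_D(V)=\sum_{j=0}^d\mu_j(V)(D-1)^{d-j}.
\]
They assume that the projective closure of $V$ is smooth and that the critical locus is finite and reduced. Building on \cite{BGH}, they also compute these points from a lifting fiber of $V$, in time essentially quadratic in $\Delta_D(V)$. For a generic polynomial the bound is exact, even for singular $V$ (Lemma~\ref{lem:polar}). An affine space has $\Delta_D=(D-1)^d$, so the contribution of the geometry of $V$ is the \emph{excess}
\[
\Gamma_D(V)=\frac{\Delta_D(V)}{(D-1)^d}=\sum_{j=0}^d\frac{\mu_j(V)}{(D-1)^j}\ \ge\ \deg V.
\]
For $D=2$ the excess is the number of critical points itself. We study two inverse questions.
\begin{itemize}
\item Which varieties have an excess that is polynomial, or subexponential, in $d$?
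\item Is a small excess always explained by a problem with few parameters?
\end{itemize}

\textbf{Motivations and prior works.}
One aim of \cite{SS} is to recognize the constraints for which there are far fewer critical points than the bounds of Nie and Ranestad \cite{NR} allow. Polar degrees measure this saving, as they do for distance functions \cite{DHOST} and linear functions \cite{MRWW}. These formulas do not say which varieties have small polar degrees.

Two sources of examples are well known. Systems of boundedly many quadratic equations are tractable by the work of Barvinok \cite{Bar} and of Grigoriev and Pasechnik \cite{GP}. Varieties swept out by a small family of linear spaces, such as the rank one matrices with few rows, are another source. In both cases the critical equations of a quadratic function become linear once a few parameters are fixed. We prove that this is the only way in which quadratic functions can have few critical points.

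We know of no earlier inverse theorem of this kind. The closest results concern other invariants. Haase, Nill and Payne \cite{HNP} decompose lattice polytopes of small $h^*$-degree as Cayley polytopes. Beltrametti, Sommese and Wi\'sniewski \cite{BSW} fiber the manifolds which contain many lines, and we use their theorem. Work on Hartshorne's conjecture \cite{Har} gives criteria for a manifold to be a complete intersection when its degree is small \cite{Har,Ran,ESS,Deg}, or when its codimension is small and its equations have low degree \cite{BEL,IR}. Our hypothesis allows any codimension and a degree exponential in $d$, and it does not involve the equations.

\textbf{Main results.}
Let $W\subset\C^{d+1}$ be an irreducible hypersurface. A polynomial $g$ \emph{touches} $W$ at $x\in\reg(W)$ if $g(x)=0$, $\nabla g(x)\ne0$ and $\nabla g(x)\perp T_xW$. A \emph{family} is an irreducible locally closed subset $B$ of the space of polynomials of degree at most $D$. We call $W$ an \emph{envelope} of $B$ if, at a generic point of $W$, some member of $B$ touches $W$. Let $m_D(W)$ be the least dimension of such a family. Tangent hyperplanes show that $m_D(W)\le d$.

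\begin{theorem}\label{thm:env}
Let $V\subset\C^n$ be irreducible of dimension $d$, possibly singular, and let $D\ge2$. Let $W$ be its image by a generic linear projection to $\C^{d+1}$, and let $m=m_D(W)$. Then
\[
\Big(\frac D{D-1}\Big)^{m}\ \le\ \Gamma_D(V)\ \le\ \big((d+1)\deg V\big)^{m+1}.
\]
Moreover, if $d\ge D(m+1)$, then the lines contained in $V$ and passing through a generic point form a set of dimension at least $d-D(m+1)$.
\end{theorem}

Thus $m\le D\ln\Gamma_D(V)$, and $m$ determines $\log\Gamma_D(V)$ up to a logarithmic factor. For instance, a hypersurface on which a generic quadratic function has $E$ critical points is an envelope of a family of quadrics with at most $\log_2E$ parameters. On a variety which is not covered by lines, such a function has at least $2^{d/2-1}$ critical points.

Under the smoothness assumption of \cite{SS}, the structure is much more rigid. Let $X\subset\P^n$ be smooth and irreducible. A \emph{fibration of type $(D;b,k)$} is a surjective morphism $X\to B$ onto a projective variety of dimension $b$, whose generic fiber is an irreducible complete intersection in $\P^n$ of hypersurfaces of degree at most $D$, exactly $k$ of which have degree $D$. Hyperplanes are allowed among these hypersurfaces.

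\begin{theorem}\label{thm:smooth}
For every $D\ge2$ there is $\varepsilon_D>0$ with the following property. Let $V\subset\C^n$ be irreducible of dimension $d$, with smooth projective closure $X$, and put $\Gamma=\Gamma_D(V)$.
\begin{enumerate}
\item[(a)] If $\Gamma\le2^{\varepsilon_Dd}$, then $X$ has a fibration of some type $(D;b,k)$ with $b\le\min(d/2,\,D^2\ln\Gamma+D)$. Its generic fiber $F$ satisfies
\[
\binom db D^{-b}\deg F\le\deg V\le\Gamma,\qquad \binom{d-b+k}k\deg F\le2\Gamma .
\]
\item[(b)] Conversely, if $X$ has a fibration of type $(D;b,k)$ with generic fiber $F$, then
\[
\Gamma\le(2d\deg V)^{b+1}\binom{d-b+k}k\deg F .
\]
\end{enumerate}
\end{theorem}

The constant $\varepsilon_D$ is effective but small, and we have not optimized it. The threshold has to be exponential. Indeed a generic hypersurface of degree $D+1$ has excess less than $D(D+1)(D/(D-1))^d$, and for $d\ge3$ it has no such fibration with $b<d$.

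\begin{corollary}\label{cor:poly}
Fix $D\ge2$. Let $(V_i)$ be a sequence of irreducible varieties with smooth projective closures and dimensions $d_i\to\infty$. Then $\Gamma_D(V_i)$ is bounded by a polynomial in $d_i$ if and only if both of the following hold:
\begin{itemize}
\item $\deg V_i$ is bounded by a polynomial in $d_i$;
\item for large $i$, the closure of $V_i$ has a fibration of type $(D;b_i,k_i)$, with $b_i$ and $k_i$ bounded.
\end{itemize}
\end{corollary}

\begin{example}
Take $D=2$. A generic intersection of $k$ quadrics has $\Delta_2=2^k\binom{d+k}k$, and a generic cubic hypersurface has $\Delta_2=3(2^{d+1}-1)$. For $d=100$, this gives $20604$ critical points for two quadrics and more than $10^{30}$ for one cubic, although the cubic has the smaller degree. The rank one matrices of size $(b+1)\times(d-b+1)$ with a prescribed entry equal to $1$ have degree $\binom db$ and a fibration of type $(2;b,0)$. By Corollary~\ref{cor:poly}, every smooth example with polynomial growth combines these two features: few quadrics, and a base of small dimension.
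\end{example}

The construction behind Theorem~\ref{thm:env} also answers the second question for quadratic functions, in any codimension.

\begin{corollary}\label{cor:dual}
Let $V\subset\C^n$ be irreducible, possibly singular, and let $g$ be any quadratic polynomial. There is a smooth family $B$ of polynomials of degree at most $2$ on $\C^n$, with $\dim B\le\log_2\Delta_2(V)$, having the following property. For generic $a\in\C^n$, every critical point of $g(x)-a\cdot x$ on $\reg(V)$ equals $\nabla T(a)$, for some critical point $T$ of the linear function $T\mapsto T(a)$ on $B$.
\end{corollary}

This extends to every variety the secular equation which is used to optimize a quadratic function on a sphere.

The main idea is to subtract from a local graph of $W$ its Taylor polynomial of degree $D$. If the critical locus of the difference has codimension $m$, then a section of dimension $m$ carries a critical point of multiplicity at least $D^m$, and this is limited by the polar degrees. In the smooth case, the resulting lines give a fibration whose generic fiber is a Fano manifold of small codimension. Its polar degrees bound the Chern roots of its normal bundle. We show that these roots are integers and that they are the degrees of its equations.

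\textbf{Organization of the paper.}
Section~\ref{sec:prelim} collects facts on polar degrees. Sections~\ref{sec:env} and~\ref{sec:smooth} prove Theorems~\ref{thm:env} and~\ref{thm:smooth}. The second proof uses a criterion for complete intersections, established in Section~\ref{sec:fano}. Section~\ref{sec:algo} proves the corollaries and discusses complexity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

All varieties are complex, and orthogonality refers to the standard bilinear form. An object is generic if it lies in a suitable dense Zariski open set. A generic fiber is the fiber over such a point. We write $H$ for the hyperplane class. We use two standard facts on an irreducible projective variety $G$ of dimension $e$; see \cite[Chap.~12]{Ful}.
\begin{itemize}
\item[${\sf I}_1$] Sections of globally generated line bundles $L_1,\dots,L_e$ have at most $L_1\cdots L_e$ isolated common zeros.
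\item[${\sf I}_2$] Suppose that a morphism from $G$ to a projective space, with hyperplane class $p$, is given on a dense open set by sections of a nef line bundle of class $q$. Then $q-p$ is effective. So replacing $p$ by $q$ in an intersection number of nef classes does not decrease it.
\end{itemize}

\subsection{Conormal varieties and polar degrees}

The facts in this subsection are classical in substance; compare \cite{Pie,DHOST,SS,MRWW}. Put $c=n-d$. Let $\cN_V\subset\P^n\times\P^{n-1}$ be the closure of the set of pairs $(x,[\xi])$ with $x\in\reg(V)$ and $\xi\perp T_xV$. It is irreducible of dimension $n-1$. If $h$ and $p$ are the two hyperplane classes, then
\[
\mu_j(V)=h^{d-j}p^{c-1+j}\cdot[\cN_V].
\]

\begin{lemma}\label{lem:polar}
\begin{enumerate}
\item[(a)] Let $v:\C^n\to\C^n$ be either a generic polynomial map of degree at most $D-1$, or the gradient of a generic polynomial of degree at most $D$. Then $v(x)\perp T_xV$ at exactly $\Delta_D(V)$ points of $\reg(V)$. No polynomial of degree at most $D$ has more than $\Delta_D(V)$ nondegenerate critical points on $\reg(V)$.
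\item[(b)] The number $\mu_j$ is unchanged by passing to a generic affine section of dimension at least $\max(j,1)$, or to a generic projection $W\subset\C^{d+1}$.
\item[(c)] If $\delta=\deg V$, then $\mu_j(V)\le\delta(\delta-1)^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the bundle of rank $n-1$ on $\cN_V$ with fiber $\C^n/\C\xi$, twisted by $(D-1)h$. After homogenization, $v$ defines a section of it. The gradients already generate this bundle, since the homogenized gradient can be prescribed at any one point of $\P^n$, including a point at infinity. So a generic section has finitely many zeros, all reduced and all above $\reg(V)$. Since $d<n$, a generic $v$ does not vanish on $V$, and these zeros correspond bijectively to the points to be counted. Their number is the top Chern number $\sum_i(D-1)^ih^ip^{n-1-i}\cdot[\cN_V]=\Delta_D(V)$. The last assertion holds because nondegenerate critical points persist under perturbation.

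(b) By \cite{MRWW}, $\mu_j$ is the number of critical points of a generic linear form on the smooth part of a generic section of dimension $j$. This gives the first claim. For the second, intersect $\cN_V$ with $c-1$ generic divisors of class $p$. Every component meets the part above $\reg(V)$. There the intersection is smooth by Bertini's theorem, and its fibers over $\reg(V)$ are nonempty linear spaces. So it is irreducible. It maps birationally onto $\cN_W$, compatibly with $h$ and $p$.

(c) Apply ${\sf I}_2$ on $\cN_W$ to the partial derivatives of the equation of $W$.
\end{proof}

Let $X$ be the projective closure of $V$. Let $\bar\cN_X\subset\P^n\times\check\P^n$ be the variety of pairs formed by a point and a tangent hyperplane, with hyperplane classes $h$ and $\bar p$. Put
\[
\bar\mu_j(X)=h^{d-j}\bar p^{\,c-1+j}\cdot[\bar\cN_X],\qquad
\bar\Gamma_D(X)=\sum_{j=0}^d\bar\mu_j(X)(D-1)^{-j}.
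\]

\begin{lemma}\label{lem:proj}
We have $\Gamma_D(V)\le\bar\Gamma_D(X)\le2\Gamma_D(V)$ and $\bar\mu_j(X)\le(\deg V)^{j+1}$.
\end{lemma}

\begin{proof}
We have $\bar\mu_0=\mu_0$. In view of Lemma~\ref{lem:polar}(c), it suffices to prove $\mu_j\le\bar\mu_j\le\mu_j+\mu_{j-1}$ for $j\ge1$. Above $\reg(V)$, the two conormal varieties are identified by $[\xi]\mapsto[-\xi\cdot x:\xi]$, and generic linear sections of dimension zero lie in this open part. A linear equation in $\xi$ is also an equation of class $\bar p$, so ${\sf I}_1$ gives $\mu_j\le\bar\mu_j$. Conversely, $c-1+j$ linear equations on $\check\P^n$ can be combined so that only one involves the first coordinate. On $\cN_V$, that one has class $h+p$ and the others have class $p$. So ${\sf I}_1$ gives $\bar\mu_j\le\mu_j+\mu_{j-1}$.
\end{proof}

When $X$ is smooth, the twisted normal bundle $Q_X=N_{X/\P^n}(-1)$ is globally generated and $\bar\cN_X$ is its projectivization. Hence
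\begin{equation}\label{eq:segre}
\bar\mu_j(X)=s_j(Q_X)\cdot H^{d-j},\qquad\text{where } s(Q_X)=c(Q_X^*)^{-1}.
\end{equation}
The classes $s_j(Q_X)H^i$ are nonnegative on effective cycles. The numbers $\bar\mu_j(X)$ do not change when $\P^n$ is replaced by the linear span of $X$.

\subsection{An inequality for fibrations}

The reverse Khovanskii--Teissier inequality \cite{LX,JL} states that nef classes $A_1,A_2,A_3$ on an irreducible projective variety of dimension $j$ satisfy, for $0\le i\le j$,
\[
(A_1^j)\,(A_2^iA_3^{j-i})\le\binom ji\,(A_2^iA_1^{j-i})\,(A_1^iA_3^{j-i}).
\]

\begin{lemma}\label{lem:rkt}
Let $G$ be an irreducible projective variety of dimension $d$. Let $h,p$ be globally generated classes with $h^d>0$. Let $F$ be the generic fiber of a surjective morphism from $G$ to a projective variety of dimension $b$. Then, for $b\le j\le d$,
\[
(h^{d-j}p^j)\,(h^{d-b}\cdot F)\le\binom jb\,(h^{d-b}p^b)\,(h^{d-j}p^{j-b}\cdot F).
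\]
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Otherwise, the intersection of $d-j$ generic divisors of class $h$ is irreducible by Bertini's theorem. Apply the inequality on it with $A_1=p$, $A_2=h$, $i=j-b$, and with $A_3$ the pullback of an ample class from the base. On $G$, the class $A_3^b$ is numerically a positive multiple of $F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:env}}\label{sec:env}

\subsection{The family of Taylor polynomials}

Let $W\subset\C^d\times\C$ be an irreducible hypersurface which dominates $\C^d$. Write the coordinates as $(u,w)$. Let $W^\circ\subset\reg(W)$ be the dense open set on which $u$ is a local isomorphism.

\begin{proposition}\label{prop:taylor}
There is an integer $m_0\in\{0,\dots,d\}$ with the following properties.
\begin{enumerate}
\item[(a)] $W$ is an envelope of a family of dimension at most $m_0$, whose members have the form $w-T(u)$ with $\deg T\le D$.
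\item[(b)] Suppose $m_0\ge1$. For a Zariski dense set of affine subspaces $U\subset\C^d$ of dimension $m_0$, some polynomial of that form has at least $D^{m_0}$ nondegenerate critical points on $W_U=W^\circ\cap(U\times\C)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Near $y\in W^\circ$, the coordinate $w$ is an analytic function of $u$ on $W$. Let $T_y$ be its Taylor polynomial of degree $D$ at $y$, and put $g_y=w-T_y(u)$. The map $y\mapsto g_y$ is a morphism on $W^\circ$, and $\nabla g_y$ never vanishes. So
\[
I=\{(x,y)\in W^\circ\times W^\circ\mid g_y\text{ touches }W\text{ at }x\}
\]
is closed, and it contains the diagonal. Among its irreducible components which contain the diagonal, choose one, $I_0$, of largest dimension. Define $m_0$ by $\dim I_0=2d-m_0$. Both projections of $I_0$ are surjective, with generic fibers of pure dimension $d-m_0$.

(a) For generic $x$, the fiber of $I_0$ over $x$ meets a generic affine subspace $\Pi\subset\C^{d+1}$ of codimension $d-m_0$. This is a constructible condition on $(x,\Pi)$. So we may first fix a generic $\Pi$, and it then holds for generic $x$. Since $W^\circ\cap\Pi$ has dimension $m_0$, the polynomials $g_y$ with $y$ in a suitable component of $W^\circ\cap\Pi$ give, after taking the closure, the required family.

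(b) Fix a generic $y$ and let $\Sigma=\{x\mid(x,y)\in I\}$. All components of $I$ through $(y,y)$ contain the diagonal. Hence $\Sigma$ has dimension exactly $d-m_0$ at $y$.

Let $U$ be cut out by $d-m_0$ generic hyperplanes through $u(y)$. On $W^\circ$, the linear system of these hyperplanes has a finite base locus. So $y$ is an isolated point of $\Sigma\cap W_U$. Moreover, by Bertini's theorem, $W_U$ is transverse to the smooth hypersurface $\{g_y=0\}\setminus\Sigma$ of $W^\circ$, away from that base locus.

A function is locally constant on its critical locus. So the critical points of $g_y|_{W_U}$ near $y$ satisfy $g_y=0$, and by transversality they lie in $\Sigma$. Hence $y$ is an isolated critical point of $g_y|_{W_U}$. This function of $m_0$ variables vanishes at $y$ to order at least $D+1$. Its partial derivatives vanish to order at least $D$, so their intersection multiplicity at $y$ is at least $D^{m_0}$ \cite[Cor.~12.4]{Ful}. Adding to $T_y$ a small generic linear form splits $y$ into that many nondegenerate critical points. As $y$ varies, the subspaces $U$ obtained in this way are dense.
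\end{proof}

Now let $W$ be the generic projection of $V$, and choose generic coordinates $(u,w)$. If $m_0\ge1$, we can take $U$ so that $W'=W\cap(U\times\C)$ is a generic section of $W$. Lemma~\ref{lem:polar} gives
\[
D^{m_0}\le\Delta_D(W')=\sum_{j=0}^{m_0}\mu_j(V)(D-1)^{m_0-j}\le(D-1)^{m_0}\,\Gamma_D(V).
\]
The outer inequality also holds for $m_0=0$. Since $m\le m_0$, the lower bound of Theorem~\ref{thm:env} follows.

\subsection{The equations of an envelope}

For a smooth family $B$ and $g\in B$, we view $T_gB$ as a space of polynomials of degree at most $D$, and we put
\[
Z_g=\{x\in\C^{d+1}\mid g(x)=0\text{ and }\dot g(x)=0\text{ for all }\dot g\in T_gB\}.
\]

\begin{lemma}\label{lem:char}
Let $W$ be an envelope of a family $B$. After replacing $B$ by a smooth family contained in it, the following holds. For generic $x\in W$, there is $g\in B$ touching $W$ at $x$, such that $x\in Z_g$ and every component of $Z_g$ through $x$ lies in $W$.
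\end{lemma}

\begin{proof}
The pairs $(x,g)$ such that $g\in B$ touches $W$ at $x$ form a locally closed set. Let $J$ be a component of it which dominates $W$. Replace $B$ by the smooth part of the closure in $B$ of the image of $J$, and restrict $J$ accordingly. Let $E=\{(x,g)\mid g\in B,\ x\in Z_g\}$.

On both $J$ and $E$ we have $g(x)=0$, so tangent vectors satisfy
\begin{equation}\label{eq:diff}
\nabla g(x)\cdot\dot x+\dot g(x)=0 .
\end{equation}
On $J$ the first term vanishes, and at a generic point $\dot g$ can be any element of $T_gB$. Hence $J\subset E$.

Let $E_0$ be any component of $E$ containing $J$. On $E_0$ the second term of \eqref{eq:diff} vanishes, and $\nabla g(x)\ne0$ at a generic point. So the projection of $E_0$ to $\C^{d+1}$ has rank at most $d$. The closure of its image is irreducible and contains $W$, so it equals $W$. Finally, a generic point of $J$ lies only on components of $E$ which contain $J$.
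\end{proof}

Apply the lemma to a family of dimension $m$. The set $Z_g$ is defined by at most $m+1$ polynomials of degree at most $D$, which vanish at $x$. So the lines through $x$ contained in $Z_g$ are defined by at most $D(m+1)$ homogeneous equations in the space $\P^d$ of directions. These lines lie in $W$.

The projection extends to a finite morphism between the projective closures of $V$ and $W$. It preserves the hyperplane class and is an isomorphism near $x$. A line of $W$ through $x$ therefore lifts to a curve of degree one in $V$. This proves the assertion on lines.

\subsection{The upper bound}

Take again a family $B$ of dimension $m$. Choose an irreducible locally closed set $J$ of touching pairs which has dimension $d$ and dominates $W$. Let $\bar B$ be a projective closure of $B$. Let $G\subset\cN_W\times\bar B$ be the closure of the set of triples $(x,[\nabla g(x)],g)$ with $(x,g)\in J$. The map $G\to\cN_W$ is generically finite. By Lemma~\ref{lem:polar}(b), the numbers $h^{d-j}p^j\cdot[G]$ are therefore a fixed positive multiple of the $\mu_j(V)$.

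Let $b\le m$ be the dimension of the image of $G$ in $\bar B$, and let $F$ be the fiber over a generic point $g$ of this image. Every component of $F$ meets $J$. It thus maps birationally onto its image in the closure of $W$, so $h^{d-b}\cdot F>0$. Its map to $\P^d$ is given on a dense open set by $\nabla g$, whose entries have degree at most $D-1$. By ${\sf I}_2$,
\[
h^{d-j}p^{j-b}\cdot F\le(D-1)^{j-b}\,h^{d-b}\cdot F .
\]
Lemma~\ref{lem:rkt} now gives $\mu_j\le\binom jb(D-1)^{j-b}\mu_b$ for $j\ge b$. Together with Lemma~\ref{lem:polar}(c), this shows that each of the $d+1$ terms of $\Gamma_D(V)$ is at most $\binom db(\deg V)^{b+1}$. Hence $\Gamma_D(V)\le((d+1)\deg V)^{m+1}$, and Theorem~\ref{thm:env} is proved.\qed

\medskip
The exponent of $\deg V$ cannot be lowered. A cylinder over a generic hypersurface of degree $\delta$ in $\C^{m+1}$ is an envelope of an $m$-dimensional family of hyperplanes, and it has $\mu_m=\delta(\delta-1)^m$.

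\section{Proof of Theorem~\ref{thm:smooth}}\label{sec:smooth}

We use the following known results on a smooth irreducible $X\subset\P^n$ of dimension $d$. They also underlie the study of manifolds covered by lines by Ionescu and Russo \cite{IR}.
\begin{itemize}
\item[${\sf L}_1$] The space of lines of $X$ through a generic point has dimension $-K_X\cdot\ell-2$ at each of its points $\ell$, and the deformations of $\ell$ cover $X$ \cite[Sec.~II.3]{Kol}.
\item[${\sf L}_2$] If such a line satisfies $-K_X\cdot\ell\ge(d+3)/2$, then its class spans an extremal ray \cite{BSW}. The generic fiber $F$ of the contraction of this ray satisfies $-K_F=(-K_X\cdot\ell)H$, and $\Pic F=\Z H$ by \cite{Wis}.
\item[${\sf L}_3$] If $d\ge3$, $\Pic X=\Z H$ and $-K_X=iH$ with $i>(2d+1)/3$, then two generic points of $X$ are joined by a chain of two lines \cite[Cor.~3.16]{HK}.
\item[${\sf L}_4$] If the secant variety of $X$ has dimension less than $3d/2+1$, then it is the linear span of $X$ \cite[Chap.~II]{Zak}.
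\end{itemize}

We also need the next statement, whose proof is postponed to Section~\ref{sec:fano}. Apart from the bound on the degrees, it is a special case of what Hartshorne's conjecture predicts.

\begin{proposition}\label{prop:fano}
For every $D\ge2$ there is a constant $C_D$ with the following property. Let $F\subset\P^{d+c}$ be smooth and irreducible of dimension $d$, with $c\ge1$ and $-K_F=(d+1-r)H$ for some $r\ge0$. Assume that
\[
d\ge C_D(r+c)\qquad\text{and}\qquad\bar\Gamma_D(F)<\Big(\frac D{D-1}\Big)^{d+1}.
\]
Then $F$ is a complete intersection of hypersurfaces of degree at most $D$.
\end{proposition}

\subsection{Polar degrees of a fiber}

Let $F$ be an irreducible generic fiber of a surjective morphism $X\to B$, with $\dim B=b$. Put $e=d-b$ and $w_j=s_j(Q_X)H^{e-j}\cdot[F]$. The fiber is smooth and its normal bundle in $X$ is trivial. So $s(Q_X)|_F=(1+H)^bs(Q_F)$, which means that
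\begin{equation}\label{eq:w}
\sum_jw_jt^j\equiv(1+t)^b\sum_j\bar\mu_j(F)t^j\pmod{t^{e+1}}.
\end{equation}
If $F$ is a complete intersection of degrees $\beta_i\le D$, then \eqref{eq:segre} gives
\begin{equation}\label{eq:ci}
\sum_j\bar\mu_j(F)t^j\equiv\frac{\deg F}{\prod_i(1-(\beta_i-1)t)}\pmod{t^{e+1}}.
\end{equation}
In that case we also have
\begin{equation}\label{eq:blow}
\binom dbD^{-b}\deg F\le\deg X .
\end{equation}
This is trivial for $b=0$. For $b\ge1$, let $E$ be the exceptional divisor of the blow-up of $X$ along $F$. The class $DH-E$ is nef, because $F$ is cut out by forms of degree $D$. Its top self-intersection is $D^d\deg X-\binom dbD^{d-b}\deg F$ by \cite[Prop.~4.4]{Ful}, which proves \eqref{eq:blow}.

\subsection{Construction of the fibration}

We prove (a). If $\Gamma<2$, then $V$ is an affine space and we take $B$ to be a point. Otherwise $\varepsilon_Dd\ge1$, so $d$ is large when $\varepsilon_D$ is small. By Theorem~\ref{thm:env},
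\[
D(m+1)\le D^2\ln\Gamma+D\le2D^2\varepsilon_Dd .
\]
We take $\varepsilon_D$ small enough for all the inequalities below. Theorem~\ref{thm:env} and ${\sf L}_1$ provide a line $\ell$ through a generic point with
\[
-K_X\cdot\ell=d+1-r,\qquad 0\le r<D(m+1).
\]
Let $\phi:X\to B$ be the contraction given by ${\sf L}_2$, with generic fiber $F$ of dimension $e=d-b$. By ${\sf L}_1$, the deformations of $\ell$ through a generic point cover a set of dimension $d-r$, which lies in a fiber. So $b\le r$, which gives the stated bounds on $b$. Moreover $-K_F=(e+1-r')H$ with $r'=r-b\ge0$.

\medskip\noindent\textbf{The fiber has small codimension in its span.}
For generic $x,y\in F$, the unions of the lines of $F$ through $x$ and through $y$ have pure dimension $e-r'$. They meet by ${\sf L}_3$. Since $F$ is smooth, their intersection has dimension at least $e-2r'$. It lies in the embedded tangent spaces at both $x$ and $y$. By Terracini's lemma, the secant variety of $F$ has dimension at most $e+2r'$. Since $4r'\le e$, fact ${\sf L}_4$ shows that the span $\langle F\rangle$ is a space $\P^{e+c'}$ with $c'\le2r'$.

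\medskip\noindent\textbf{The fiber has small excess.}
We claim that $F$ is a component of $X\cap\langle F\rangle$. Suppose that an irreducible $Y\subset X\cap\langle F\rangle$ strictly contains $F$. Then $Y$ meets another fiber of $\phi$ in a closed set of dimension at least $e+1-b\ge c'$. This set lies in $\P^{e+c'}$ and is disjoint from $F$, which is impossible.

By the claim, an irreducible subvariety of $X$ which strictly contains $F$ is not contained in $\langle F\rangle$. So there is a chain $X=Y_0\supset\dots\supset Y_b=F$ in which each $Y_{i+1}$ is a component of a proper hyperplane section of $Y_i$. Hence $H^b-[F]$ is the class of an effective cycle. With \eqref{eq:segre} and \eqref{eq:w}, this gives $\bar\mu_j(F)\le w_j\le\bar\mu_j(X)$ for $j\le e$. By Lemma~\ref{lem:proj},
\[
\bar\Gamma_D(F)\le2\Gamma\le2^{2\varepsilon_Dd}<\Big(\frac D{D-1}\Big)^{e+1}.
\]

\noindent\textbf{Conclusion.}
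We have $e\ge d-r\ge C_D(r'+c')$. If $c'=0$, then $F$ is linear. Otherwise Proposition~\ref{prop:fano} applies to $F\subset\langle F\rangle$. In both cases $\phi$ has type $(D;b,k)$ for some $k$. The first inequality of (a) is \eqref{eq:blow}. For the second, keep in \eqref{eq:ci} only the $k$ factors with $\beta_i=D$. This gives $\bar\Gamma_D(F)\ge\binom{e+k}k\deg F$.

\subsection{The converse}

We prove (b). Let $G\subset\bar\cN_X$ be the intersection of $c-1$ generic divisors of class $\bar p$. It is smooth and its fibers over $X$ are nonempty linear spaces, so it is irreducible. Lemma~\ref{lem:rkt}, applied to $G\to B$, gives
\[
\bar\mu_j(X)\le\binom jb\,\bar\mu_b(X)\,\frac{w_{j-b}}{\deg F}\qquad(b\le j\le d).
\]
Put $\tau=1/(D-1)$. For $1\le\beta<D$ we have $(1-(\beta-1)\tau)^{-1}=(D-1)/(D-\beta)\le\beta$. So \eqref{eq:w} and \eqref{eq:ci} give
\[
\sum_{j=0}^ew_j\tau^j\le2^b\binom{e+k}k(\deg F)^2 .
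\]
With $\delta=\deg V$, Lemma~\ref{lem:proj} yields
\[
\Gamma\le\bar\Gamma_D(X)\le b\,\delta^b+\binom db2^b\delta^{b+1}\binom{e+k}k\deg F\le(2d\delta)^{b+1}\binom{e+k}k\deg F .
\]
This proves Theorem~\ref{thm:smooth}.\qed

\section{Proof of Proposition~\ref{prop:fano}}\label{sec:fano}

In this section $n=d+c$, $\delta=\deg F$, $N$ is the normal bundle of $F$ in $\P^n$, and $Q=N(-1)$. We assume $C_D\ge3(2D)^D$, and we enlarge it once more in Lemma~\ref{lem:int}.

Several ingredients have precedents. The constraint drawn from Riemann--Roch is in the spirit of Schwarzenberger's conditions. Top Chern classes of twisted conormal bundles are used by Ran \cite{Ran}, and the strength of forms by Erman, Sam and Snowden \cite{ESS}. Complete intersections which are smooth along the given variety are also built one equation at a time in \cite{Deg}.

\subsection{Bounding the Chern roots}

By the Barth--Larsen theorem \cite{Lar}, $H^{2i}(F,\Z)=\Z H^i$ for $2i\le d-c$. This range includes all $i\le c$. Since $Q$ is globally generated, $c_i(Q)=a_iH^i$ with integers $a_i\ge0$. By adjunction $a_1=r$. Write
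\[
\sum_{i=0}^ca_it^i=\prod_{i=1}^c(1+\alpha_it),\qquad\beta_i=1+\alpha_i .
\]
The $\beta_i$ are algebraic integers, and every conjugate of one of them is again one of them. The self-intersection formula $c_c(N)=\delta H^c$ gives $\delta=\prod_i\beta_i=\sum_ia_i$.

\begin{lemma}\label{lem:house}
We have $|\alpha_i|<D$ for all $i$.
\end{lemma}

\begin{proof}
Let $A(t)=\prod_i(1-\alpha_it)$ and $M(t)=\sum_{j\le d}\bar\mu_j(F)t^j$. By \eqref{eq:segre}, the product has the form $A(t)M(t)=\delta+\sum_{j>d}\gamma_jt^j$. The absolute values of the coefficients of $A$ add up to $\delta$. Hence $\sum_j|\gamma_j|(D-1)^{-j}\le\delta\,\bar\Gamma_D(F)$. If $|\alpha_i|\ge D$, evaluation at $t=1/\alpha_i$ gives
\[
\delta\le\sum_{j>d}|\gamma_j|D^{-j}\le\Big(\frac{D-1}D\Big)^{d+1}\delta\,\bar\Gamma_D(F)<\delta,
\]
a contradiction.
\end{proof}

\subsection{Integrality of the Chern roots}

\begin{lemma}\label{lem:int}
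If $C_D$ is large enough, then all $\beta_i$ lie in $\{1,\dots,D\}$, and
\begin{equation}\label{eq:hilb}
\sum_{j\ge0}h^0(F,\cO(j))\,q^j=\frac{\prod_{i=1}^c(1-q^{\beta_i})}{(1-q)^{n+1}} .
\end{equation}
\end{lemma}

\begin{proof}
By Kodaira vanishing, $H^i(F,\cO(j))=0$ for $0<i<d$ and all $j$, and also for $i=d$ and $j\ge r-d$. So the ring $\bigoplus_jH^0(F,\cO(j))$ is Cohen--Macaulay, and it is free of rank $\delta$ over a linear Noether normalization. Its Hilbert series is therefore $\eta(q)/(1-q)^{d+1}$, where $\eta$ has nonnegative coefficients with sum $\delta$. Its Hilbert function agrees with its Hilbert polynomial for $j\ge r-d$, so $\deg\eta\le r$. Put $K(q)=(1-q)^c\eta(q)$.

We compute the Chern character of $\cO_F$ in $H^*(\P^n,\C)=\C[z]/(z^{n+1})$ in two ways. From the Hilbert polynomial, it is $K(e^{-z})$. By Grothendieck--Riemann--Roch, it is
\[
\delta z^c\prod_i\frac{1-e^{-\beta_iz}}{\beta_iz}=\prod_i(1-e^{-\beta_iz})=:\Phi(z).
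\]
So the entire function $\Psi(z)=\Phi(z)-K(e^{-z})$ vanishes at $0$ to order at least $n+1$.

Put $L=D+1$. By Lemma~\ref{lem:house}, $|\beta_i|\le L$ and $\delta\le L^c$. Hence $|\Psi(z)|\le R^{r+c}$ for $|z|\le16$, where $R=4Le^{16L}$. By Schwarz's lemma, $|\Psi(z)|\le2^{-n-1}R^{r+c}$ for $|z|\le8$.

Let $\omega=2\pi\sqrt{-1}$ and $\rho=(2L)^{-2L-1}$. The function $K(e^{-z})$ has period $\omega$. So on the circle $|z|=\rho$,
\[
|\Phi(z+\omega)-\Phi(z)|\le2^{-n}R^{r+c},\qquad
|\Phi(z)|\ge\prod_i\frac{|\beta_iz|}2\ge\Big(\frac\rho2\Big)^c .
\]
Choose $C_D$ with $2^{C_D}>2R/\rho$. Then the first bound is smaller than the second. The function $\Phi$ has exactly $c$ zeros in $|z|<\rho$, counted with multiplicity. By Rouch\'e's theorem it also has $c$ zeros in $|z-\omega|<\rho$.

Each of the $c$ factors of $\Phi$ has simple zeros, at mutual distance at least $2\pi/L>2\rho$. So each factor has exactly one zero in the latter disc. This means that $|\beta_i-k_i|<L\rho$ for some integer $k_i$, and $|k_i|\le L$. The algebraic integer $\prod_{k=-L}^L(\beta_i-k)$ therefore has modulus less than $L\rho(2L)^{2L}=1/2$, and so do all its conjugates. Hence it is zero, and $\beta_i\in\Z$.

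The polynomial $\sum a_it^i$ has no positive root, so $\alpha_i\ge0$. With Lemma~\ref{lem:house}, this gives $1\le\beta_i\le D$. Finally, $K(q)$ and $\prod_i(1-q^{\beta_i})$ have degree at most $r+c\le n$ and agree to order $n+1$ at $q=1$. So they are equal, which is \eqref{eq:hilb}.
\end{proof}

\subsection{Lowering the degree of a tangent polynomial}

Order the roots so that $\beta_1\le\dots\le\beta_c$. Let $S=\C[x_0,\dots,x_n]$, and let $\hat F\subset\C^{n+1}$ be the cone over $F$. Suppose that, for some $\nu$ with $0\le\nu<c$, we have forms $f_1,\dots,f_\nu\in I(F)$ with the following property.
\begin{itemize}
\item[${\sf P}_\nu$] We have $\deg f_i=\beta_i$, and $\nabla f_1,\dots,\nabla f_\nu$ are independent at every point of $\hat F\setminus\{0\}$.
\end{itemize}
The gradients define a subbundle $\bigoplus_{i\le\nu}\cO(-\beta_i)$ of $N^*$. Let $\cE$ be the quotient bundle. The top Chern class of $\cE(j)$ is
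\begin{equation}\label{eq:top}
\prod_{i>\nu}(j-\beta_i)\cdot H^{c-\nu},
\end{equation}
and its coefficient is nonzero for $j<\beta_{\nu+1}$.

Let $s\ge0$ satisfy $s+3c\le d$. A \emph{contact of type $(j,s)$} is a pair $(g,Z)$ such that:
\begin{itemize}
\item $g\in S$ has degree at most $j$, and need not be homogeneous;
\item $Z\subset\hat F$ is closed and irreducible, of codimension at most $s$ in $\hat F$;
\item $\nabla g(x)$ is conormal to $\hat F$ at every $x\in Z\setminus\{0\}$;
\item at some such $x$, the vector $\nabla g(x)$ is not in the span of the $\nabla f_i(x)$.
\end{itemize}
Let $g_j$ be the homogeneous part of degree $j$ of $g$. The contact is \emph{degenerate} if $\nabla g_j$ lies in the span of the $\nabla f_i$ along an irreducible subvariety $\Sigma\subset F$ of codimension at most $s+c$.

\begin{lemma}\label{lem:descent}
\begin{enumerate}
\item[(a)] If $1\le j<\beta_{\nu+1}$, then every contact of type $(j,s)$ is degenerate.
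\item[(b)] Suppose that there is a degenerate contact of type $(j,s)$, with $j\ge1$ and $(2j-1)(s+3c)\le d$. Then there is a contact of type $(j-1,s')$, where $s'+3c=(2j-1)(s+3c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z_\infty\subset F$ be a component of the set of points at infinity of $Z$. It has dimension $\dim Z-1\ge d-s\ge c$. For $[v]\in Z_\infty$, choose points $y_l\in Z$ and scalars $t_l\to\infty$ with $y_l/t_l\to v$. The conormal space of the cone $\hat F$ at $y_l$ equals the one at $y_l/t_l$. Since $F$ is smooth, it tends to the conormal space at $v$. Also $t_l^{1-j}\nabla g(y_l)\to\nabla g_j(v)$. So $\nabla g_j$ is conormal along $Z_\infty$, and it defines a section of $\cE(j)$ on $Z_\infty$. By \eqref{eq:top} this section has a zero. Its zero set has codimension at most $c$ in $Z_\infty$, and any component of it serves as $\Sigma$.

(b) Along $\Sigma$, write $\nabla g_j=\sum_i\lambda_i\nabla f_i$ with $\lambda_i\in H^0(\Sigma,\cO(j-\beta_i))$. Since $\dim\Sigma\ge1$, the section $\lambda_i$ is zero if $\beta_i>j$ and constant if $\beta_i=j$. Subtracting a constant multiple of an $f_i$ of degree $j$ from $g$ preserves the contact. So we may assume that only indices with $\beta_i<j$ occur. If now $g_j=0$, then $(g,Z)$ has type $(j-1,s')$ and we are done. This is always the case when $j=1$.

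Otherwise, view the $\lambda_i$ as functions on the punctured cone over $\Sigma$, and pick a point $y$ of it. The gradient of the polynomial $g_j-\sum_i\lambda_i(y)f_i$ vanishes on the subset where $\lambda_i=\lambda_i(y)$ for all $i$. That subset has codimension at most $s+3c$ in $\C^{n+1}$. Its cone of asymptotic directions has the same dimension. The leading form of the polynomial is $g_j$, so $\nabla g_j$ vanishes on this cone.

Kazhdan, Lampert and Polishchuk \cite[Thm.~1.4]{KLP} prove that a complex form of degree $j\ge2$, whose singular locus has codimension $\kappa$ in affine space, is a sum of at most $(j-1)\kappa$ products of two forms of positive degree. So
\[
g_j=\sum_{l=1}^\sigma P_lP'_l,\qquad\sigma\le(j-1)(s+3c).
\]
Choose $x\in Z\setminus\{0\}$ at which $\nabla g$ is not in the span of the $\nabla f_i$, and put
\[
g'=g-\sum_{l=1}^\sigma\big(P_l-P_l(x)\big)\big(P'_l-P'_l(x)\big).
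\]
Then $\deg g'\le j-1$. Moreover $\nabla g'=\nabla g$ on the subset of $Z$ where $P_l=P_l(x)$ and $P'_l=P'_l(x)$ for all $l$. Let $Z'$ be a component of this subset through $x$. It has codimension at most $s+2\sigma\le s'$ in $\hat F$, so $(g',Z')$ is the required contact.
\end{proof}

\subsection{Construction of the equations}

First observe that ${\sf P}_\nu$, for any $\nu\le c$, implies that $f_1,\dots,f_\nu$ is a regular sequence generating a prime ideal $\mathfrak a$. Indeed, every component of the scheme defined by $\mathfrak a$ has dimension at least $d\ge c$, so it meets $F$. This scheme is smooth of codimension $\nu$ along $F$, so the component containing $F$ is the only one. It is therefore an irreducible and generically reduced complete intersection, and $\mathfrak a$ is prime. In particular, ${\sf P}_c$ implies the proposition. Since ${\sf P}_0$ is vacuous, it remains to deduce ${\sf P}_{\nu+1}$ from ${\sf P}_\nu$ for $\nu<c$.

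By \eqref{eq:hilb}, $\dim(S/\mathfrak a)_j$ equals $h^0(F,\cO(j))$ for $j<\beta_{\nu+1}$, and exceeds it for $j=\beta_{\nu+1}$. So there is a form $g\in I(F)\setminus\mathfrak a$ of least degree $e$, with $1\le e\le\beta_{\nu+1}$. For $j<e$, the map $(S/\mathfrak a)_j\to H^0(F,\cO(j))$ is injective, hence bijective.

The gradient of $g$ defines a section $\theta$ of $\cE(e)$. We claim that $\theta$ is not identically zero. Otherwise $\nabla g=\sum_i\lambda_i\nabla f_i$ on $F$, with $\lambda_i\in H^0(F,\cO(e-\beta_i))$. Lift the $\lambda_i$ to forms in $S$. The partial derivatives of $g-\sum_i\lambda_if_i$ then vanish on $F$, so they lie in $\mathfrak a$ by the minimality of $e$. Euler's formula gives $g\in\mathfrak a$, a contradiction. Thus $(g,\hat F)$ is a contact of type $(e,0)$.

Suppose that $\theta$ vanishes somewhere. Its zero set has codimension at most $c$, so this contact is degenerate. Apply Lemma~\ref{lem:descent}(b), and then parts (a) and (b) alternately. At every step $s+3c\le3c(2D)^D\le d$. We arrive at a contact whose polynomial is constant. This is impossible, because the zero vector lies in the span of the $\nabla f_i$.

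So $\theta$ vanishes nowhere, and the top Chern class of $\cE(e)$ is zero. By \eqref{eq:top}, $e=\beta_{\nu+1}$. Setting $f_{\nu+1}=g$ gives ${\sf P}_{\nu+1}$, which completes the proof.\qed

\section{Algorithmic consequences}\label{sec:algo}

\subsection{Polynomial and exponential complexity}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
If the two conditions hold, then the degree of the generic fiber is polynomially bounded by \eqref{eq:blow}, and Theorem~\ref{thm:smooth}(b) bounds the excess.

Conversely, suppose that $\Gamma_D(V_i)\le d_i^A$ for a constant $A$ and all large $i$. Then $\deg V_i\le d_i^A$. For large $i$, Theorem~\ref{thm:smooth}(a) applies and gives $b_i=O(\log d_i)$. If $b_i\ge1$, its first inequality gives $(d_i/(Db_i))^{b_i}\le d_i^A$. So $b_i$ is bounded. Its second inequality gives $\binom{d_i-b_i+k_i}{k_i}\le2d_i^A$. This binomial coefficient increases with $k_i$, so $k_i$ is bounded as well.
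\end{proof}

Consider a generic quadratic function on a variety with smooth projective closure. Under the conditions of Corollary~\ref{cor:poly} with $D=2$, the complexity bound of \cite{SS} is polynomial in $n$ and in the degrees and evaluation cost of the input, once a lifting fiber is given. On the other hand, suppose that the closure has no fibration of type $(2;b,k)$ with $b\le d/2$. By Theorem~\ref{thm:smooth} and Lemma~\ref{lem:polar}, every rational parametrization of the critical points then has degree greater than $2^{\varepsilon_2d}$. So any algorithm which outputs one in dense form takes time exponential in $d$.

\subsection{Reduction to logarithmically many unknowns}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
Let $\Lambda\subset\C^{2n}$ be the closure of the set of pairs $(x,a)$ with $x\in\reg(V)$ and $a-\nabla g(x)\perp T_xV$. It is irreducible of dimension $n$. The change of coordinates $\xi=a-\nabla g(x)$ is affine, and a generic affine subspace of dimension $n$ is the graph of a generic affine map $\xi=v(x)$. So $\deg\Lambda=\Delta_2(V)$ by Lemma~\ref{lem:polar}(a).

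If $\Lambda$ does not dominate the space of the $a$, there is nothing to prove. Otherwise put $w=a\cdot x-g(x)$, and let $W\subset\C^{n+1}$ be the closure of the image of $\Lambda$ under $(a,w)$. On $\Lambda$ we have $dw=x\cdot da$. So the formula $x=\partial w/\partial a$ defines an injective morphism $W^\circ\to\Lambda$, inverse to the map $\Lambda\to W$.

Apply Proposition~\ref{prop:taylor} to $W$, with $u=a$ and $D=2$. The critical points in its part (b) are nondegenerate solutions of the conditions that $a\in U$ and that $x-\nabla T(a)$ is orthogonal to the direction of $U$. These are $n$ affine equations in $(x,a)$. The solutions persist when the equations are perturbed to generic ones, so $2^{m_0}\le\deg\Lambda$.

By part (a) and Lemma~\ref{lem:char}, we obtain a smooth family $B$ of polynomials $T$, with $\dim B\le\log_2\Delta_2(V)$, such that the following holds. At a generic point of $\Lambda$, there is $T\in B$ with $x=\nabla T(a)$ and $\dot T(a)=0$ for all $\dot T$ tangent to $B$ at $T$. The latter condition says that $T$ is a critical point of the evaluation at $a$. The exceptional points of $\Lambda$ form a set of dimension less than $n$, so none of them lies above a generic $a$.
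\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BGH} B.~Bank, M.~Giusti, J.~Heintz, G.~Lecerf, G.~Matera, P.~Solern\'o. Degeneracy loci and polynomial equation solving. \emph{Found. Comput. Math.} 15, 2015.

\bibitem{Bar} A.~Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.} 10, 1993.

\bibitem{BSW} M.~Beltrametti, A.~Sommese, J.~Wi\'sniewski. Results on varieties with many lines and their applications to adjunction theory. In \emph{Complex Algebraic Varieties}, Lecture Notes in Math. 1507, Springer, 1992.

\bibitem{BEL} A.~Bertram, L.~Ein, R.~Lazarsfeld. Vanishing theorems, a theorem of Severi, and the equations defining projective varieties. \emph{J. Amer. Math. Soc.} 4, 1991.

\bibitem{DHOST} J.~Draisma, E.~Horobe\c t, G.~Ottaviani, B.~Sturmfels, R.~Thomas. The Euclidean distance degree of an algebraic variety. \emph{Found. Comput. Math.} 16, 2016.

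\bibitem{ESS} D.~Erman, S.~Sam, A.~Snowden. Strength and Hartshorne's conjecture in high degree. \emph{Math. Z.} 297, 2021.

\bibitem{Ful} W.~Fulton. \emph{Intersection Theory}. Second edition, Springer, 1998.

\bibitem{GP} D.~Grigoriev, D.~Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity} 14, 2005.

\bibitem{HNP} C.~Haase, B.~Nill, S.~Payne. Cayley decompositions of lattice polytopes and upper bounds for $h^*$-polynomials. \emph{J. Reine Angew. Math.} 637, 2009.

\bibitem{Har} R.~Hartshorne. Varieties of small codimension in projective space. \emph{Bull. Amer. Math. Soc.} 80, 1974.

\bibitem{HK} J.-M.~Hwang, S.~Kebekus. Geometry of chains of minimal rational curves. \emph{J. Reine Angew. Math.} 584, 2005; arXiv:math/0403352.

\bibitem{IR} P.~Ionescu, F.~Russo. Manifolds covered by lines and the Hartshorne conjecture for quadratic manifolds. \emph{Amer. J. Math.} 135, 2013.

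\bibitem{JL} C.~Jiang, Z.~Li. Algebraic reverse Khovanskii--Teissier inequality via Okounkov bodies. \emph{Math. Z.} 305, 2023.

\bibitem{KLP} D.~Kazhdan, A.~Lampert, A.~Polishchuk. Schmidt rank and singularities. arXiv:2104.10198.

\bibitem{Kol} J.~Koll\'ar. \emph{Rational Curves on Algebraic Varieties}. Springer, 1996.

\bibitem{Lar} M.~E.~Larsen. On the topology of complex projective manifolds. \emph{Invent. Math.} 19, 1973.

\bibitem{LX} B.~Lehmann, J.~Xiao. Correspondences between convex geometry and complex geometry. \emph{\'Epijournal G\'eom. Alg\'ebrique} 1, 2017.

\bibitem{MRWW} L.~Maxim, J.~I.~Rodriguez, B.~Wang, L.~Wu. Linear optimization on varieties and Chern--Mather classes. arXiv:2208.09073.

\bibitem{NR} J.~Nie, K.~Ranestad. Algebraic degree of polynomial optimization. \emph{SIAM J. Optim.} 20, 2009.

\bibitem{Pie} R.~Piene. Polar classes of singular varieties. \emph{Ann. Sci. \'Ecole Norm. Sup.} 11, 1978.

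\bibitem{Ran} Z.~Ran. On projective varieties of codimension 2. \emph{Invent. Math.} 73, 1983.

\bibitem{SS} M.~Safey El Din, P.-J.~Spaenlehauer. Critical point computations on smooth varieties: degree and complexity bounds. In \emph{Proc. ISSAC}, 2016; arXiv:1605.02518.

\bibitem{Wis} J.~Wi\'sniewski. On a conjecture of Mukai. \emph{Manuscripta Math.} 68, 1990.

\bibitem{Zak} F.~L.~Zak. \emph{Tangents and Secants of Algebraic Varieties}. Amer. Math. Soc., 1993.

\bibitem{Deg} \emph{On projective varieties of degree less than their dimension}. Preprint, arXiv:2612.15357, 2026.

\end{thebibliography}

\end{document}
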